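\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Computational Phase Transition at the Uniqueness Threshold for Bertrand Competition with Heterogeneous Logit Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalized Bertrand game, in which single-product sellers each post one price to heterogeneous multinomial logit buyers over an arbitrary bipartite graph. Suppose that the buyers share a price coefficient, normalized to one, that the sellers have no capacity limits, and that every quality evaluation is at most $\theta$. We determine the complexity of approximate pure Nash equilibrium as a function of $\theta$. Let $\theta^*=5/2+\ln 14\approx5.139$. There is a constant $\theta_u\in[4.5,\theta^*)$ with the following properties. For $\theta\le\theta_u$, every market has a unique pure equilibrium, and an additive $\eps$-equilibrium can be computed in time polynomial in the input length and $1/\eps$. For $\theta_u<\theta\le\theta^*$, a pure equilibrium always exists but need not be unique, and computing an $\eps$-equilibrium is PPAD-complete for some constant $\eps>0$. For $\theta>\theta^*$, a pure equilibrium need not exist, and deciding existence is NP-hard. Thus the problem becomes hard exactly where uniqueness is lost. The proof does not require, and does not give, the exact value of $\theta_u$. The dichotomy extends to buyer- and item-specific price coefficients in a fixed interval, provided that a strict second-order condition holds throughout the class. With arbitrary capacities, we prove existence for $\theta\le\theta^*$ and uniqueness for $\theta\le4.5$.
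\end{abstract}

\section{Introduction}
An online marketplace decides which sellers a customer gets to see, but it usually leaves the prices to the sellers. A display or segmentation policy must therefore be evaluated through the price equilibrium that it induces \cite{BGKM,ZS,Ete}. Empirical studies of differentiated products rely on the same kind of equilibrium \cite{BLP}. For such an evaluation to be meaningful, the equilibrium should exist, it should be unique, and one should be able to compute it.

These issues are well understood when all buyers follow the same multinomial logit (MNL) model. To treat heterogeneous buyers, Etesami \cite{Ete} formulated the \emph{generalized Bertrand game}, in which each buyer has her own evaluations of the items and sees her own subset of the sellers. This is single-product price competition under mixed logit demand, with finitely many segments and a common price coefficient. It was shown in \cite{Ete} that a pure Nash equilibrium exists if no purchase probability can exceed $91\%$, which amounts to bounding the quality evaluations by about $2.3$. That work found no potential function for the game, and it left uniqueness and computation unresolved.

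In this paper, we show that for the game without capacities these last two questions have the same answer. As the bound on the qualities grows, the equilibrium is at first unique and admits a fully polynomial approximation scheme. As soon as the bound allows a single market with two equilibria, the problem is PPAD-complete. At a second, explicit threshold, existence fails and becomes NP-hard to decide.

Uniqueness is a qualitative property, and in general it does not give an algorithm. It does so here because markets can be \emph{mixed}. By adding a small mass of suitable buyers, one can change a single entry of the Jacobian at an equilibrium without moving the equilibrium. A badly conditioned market is therefore close to a market with several equilibria. If there are no such markets, then a slightly perturbed market must be well conditioned, and path following is efficient. Conversely, we show that a smallest market with an equilibrium of negative index can be turned into an amplifier of unbounded gain, from which one can build circuits.

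\subsection{Related Work}
For one MNL segment, existence and uniqueness are classical \cite{MR,CN}, and they extend to multiproduct firms \cite{NS}. For heterogeneous buyers, Caplin and Nalebuff \cite{CN} prove existence under a concavity condition on the density of tastes, which general finite mixtures do not satisfy. The closest earlier results are those of \cite{Ete} and of Aksoy-Pierson, Allon, and Federgruen \cite{AAF}. The latter prove existence when every firm, at a certain upper bound on its price, holds less than half of every segment, and they prove uniqueness under a stronger condition of the same kind or under tight price bounds. For comparison, our explicit uniqueness range allows equilibrium shares of $97\%$ in a segment. Our existence proof sharpens the second-order calculation of \cite{Ete}. Fixed-point methods for mixed logit pricing are developed in \cite{MS}, without a worst-case bound on their running time.

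Approximate equilibria of general concave games are PPAD-hard \cite{PVZ}. Hajiaghayi and Shin \cite{HS} prove PPAD-completeness for mixed equilibria of Bertrand networks \cite{BLN}, where goods are homogeneous and payoffs are discontinuous. Our NP-hardness proof shares with theirs the device of combining shared markets to span pairwise interactions. Hajiaghayi and Mahdavi \cite{HM} find sharp complexity thresholds for network Cournot competition. Their algorithm at the threshold rests on an explicit monotonicity criterion. Their hardness proof amplifies the asymmetry between large and small firms along a chain, and the same effect drives our five-seller example in Lemma \ref{lem:upper}. In contrast, our algorithm uses no monotonicity, and our reduction starts from a counterexample that we do not know explicitly.

The form of our result is inspired by the hard-core model, where approximate counting becomes hard at the uniqueness threshold \cite{Weitz,Sly}, although the techniques are unrelated. We use the standard index approach to uniqueness \cite{KM} and elementary facts about matrices with nonnegative principal minors \cite{FP}. The connectedness step in Theorem \ref{thm:unique} follows the idea of weak univalence \cite{GS}.

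\subsection{Contributions and Organization}
In Section \ref{sec:model}, we define the game and state the classification. In Section \ref{sec:prelim}, we define $\theta_u$, bound it, and show how added buyers control the Jacobian. In Section \ref{sec:alg}, we prove uniqueness and give the approximation scheme for $\theta\le\theta_u$. In Section \ref{sec:hard}, we prove PPAD-completeness for $\theta_u<\theta\le\theta^*$ and NP-hardness for $\theta>\theta^*$. Those sections assume a common price coefficient and no capacities. Section \ref{sec:ext} gives the results that we can prove without these assumptions. We conclude in Section \ref{sec:concl}, and three calculations are deferred to Appendix I.

\section{Problem Formulation}\label{sec:model}
A \emph{market} has sellers $i\in[n]$ and buyers $k\in[m]$. Buyer $k$ has a weight $w_k>0$ and a quality evaluation $\theta_{ik}\in\R\cup\{-\infty\}$ for each item $i$. She \emph{sees} seller $i$ if $\theta_{ik}>-\infty$, and she is \emph{private} if she sees only one seller. Every seller is seen by some buyer, and buyers who see no seller are discarded. Given prices $p\in\R_+^n$, the purchase probabilities, demands, and utilities are
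\begin{equation*}
q_{ik}(p)=\frac{e^{\theta_{ik}-p_i}}{1+\sum_je^{\theta_{jk}-p_j}},\qquad D_i(p)=\sum_kw_kq_{ik}(p),\qquad u_i(p)=p_iD_i(p).
\end{equation*}
We write $q_{0k}=1-\sum_iq_{ik}$ for the no-purchase probability. With unit weights, this is the game of \cite{Ete} with nonbinding capacities. Constant marginal costs are covered by reading $p_i$ as a markup and subtracting the cost from the qualities.

\begin{definition}
A \emph{$\theta$-market} is a market with $\theta_{ik}\le\theta$ for all $i,k$. A price vector $p$ is an \emph{$\eps$-equilibrium} if $u_i(x,p_{-i})\le u_i(p)+\eps$ for all $i$ and all $x\ge0$. An \emph{equilibrium} is a $0$-equilibrium, that is, a pure Nash equilibrium.
\end{definition}

In computational statements, $\theta$ is fixed, the finite qualities are rational, and the weights are rationals in $(0,1]$. Constants may depend on $\theta$, and $\|\cdot\|$ denotes the maximum norm or the operator norm that it induces. Our main result is the following.

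\begin{theorem}\label{thm:main}
Let $\theta^*=5/2+\ln14$. There is a constant $\theta_u\in[4.5,\theta^*)$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\theta\le\theta_u$, then every $\theta$-market has exactly one equilibrium. An $\eps$-equilibrium can be computed in time polynomial in the input length and $1/\eps$.
\item[(b)] If $\theta_u<\theta\le\theta^*$, then every $\theta$-market has an equilibrium, and some have more than one. There is a constant $\eps>0$ for which computing an $\eps$-equilibrium of a $\theta$-market is PPAD-complete.
\item[(c)] If $\theta>\theta^*$, then some $\theta$-market with three sellers has no equilibrium. There is a constant $\eps>0$ for which it is NP-hard to distinguish $\theta$-markets that have an equilibrium from those that have no $\eps$-equilibrium.
\end{enumerate}
Both hardness results hold for unit weights and bipartite graphs of bounded degree.
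\end{theorem}

\section{Preliminary Results}\label{sec:prelim}
The marginal revenue of seller $i$ is
\begin{equation*}
F_i(p)=\frac{\partial u_i}{\partial p_i}=\sum_kw_kq_{ik}A_{ik},\qquad A_{ik}=1-p_i(1-q_{ik}).
\end{equation*}
We call $p$ \emph{stationary} if $F(p)=0$, and we call $J=-\partial F/\partial p$ the \emph{Jacobian}. With $y_{ik}=1-p_i+2p_iq_{ik}$, its entries are
\begin{equation}\label{eq:J}
J_{ii}=\sum_kw_kq_{ik}(1-q_{ik})(1+y_{ik}),\qquad J_{ij}=-\sum_kw_kq_{ik}q_{jk}y_{ik}\quad(j\ne i).
\end{equation}
In a $\theta$-market, $A_{ik}\le\bar A(p_i)$, where $\bar A(x)=1-x/(1+e^{\theta-x})$. The function $\bar A$ is decreasing, and its zero $\bar p$ satisfies $\bar p-1=e^{\theta-\bar p}$. We have $\bar p<5$ for $\theta\le\theta^*$. The following three facts are immediate.
\begin{enumerate}
\item[(F1)] $F_i>0$ if $p_i\le1$, and $F_i<0$ if $p_i>\bar p$. If $p_i=\bar p$, then $F_i<0$ unless all buyers who see $i$ are private and have quality $\theta$. In particular, stationary points lie in $(1,\bar p]^n$.
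\item[(F2)] For each $x\in(1,\bar p]$, a private buyer of quality $x+\ln(x-1)\le\theta$ contributes positive marginal revenue at prices below $x$ and negative marginal revenue above $x$. We call $x$ her \emph{monopoly price}.
\item[(F3)] If we \emph{freeze} the prices outside a set $S$, then the sellers in $S$ form a $\theta$-market with qualities $\theta_{ik}-\ln(1+\sum_{j\notin S}e^{\theta_{jk}-p_j})$. Its Jacobian is the principal submatrix $J_S$.
\end{enumerate}

The constant $\theta^*$ arises as follows. The quantity $2(x-1)\bar A(x)-x$ is negative for $1\le x\le2$. For $x>2$, rearranging shows that
\begin{equation}\label{eq:sign}
2(x-1)\bar A(x)-x\ \text{ has the sign of }\ \theta-\Theta(x),\qquad\Theta(x)=x+\ln\frac{2x^2-3x+2}{x-2}.
\end{equation}
Since $\Theta'(x)=x^2(2x-5)/\big((x-2)(2x^2-3x+2)\big)$, the function $\Theta$ decreases to its minimum $\Theta(5/2)=\theta^*$ and then increases. Hence
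\begin{equation}\label{eq:key}
2(x-1)\bar A(x)\le x\quad\text{for all }x\ge1,\text{ if }\theta\le\theta^*.
\end{equation}

\subsection{Existence and the Threshold $\theta_u$}
The proofs of Lemmas \ref{lem:soc}, \ref{lem:lower}, and \ref{lem:upper} are in Appendix I.

\begin{lemma}\label{lem:soc}
In a $\theta$-market with $\theta\le\theta^*$, if $F_i(p)=0$ then $J_{ii}(p)>0$.
\end{lemma}

Thus, for $\theta\le\theta^*$, each $u_i$ first strictly increases and then strictly decreases in $p_i$, and the equilibria are exactly the stationary points.

\begin{lemma}\label{lem:index}
Every $\theta$-market has a stationary point. If $\det J>0$ at all stationary points, there is only one. If $\det J<0$ at some stationary point, there is more than one.
\end{lemma}
\begin{proof}
By (F1), $-F$ points outward on every face of $[1/2,\bar p+1]^n$, so it has degree one on this box. A zero with $\det J\ne0$ is isolated and has index $\operatorname{sgn}\det J$.
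\end{proof}

\begin{definition}
A bound $\theta$ is \emph{$n$-tame} if $\det J\ge0$ at every stationary point of every $\theta$-market with at most $n$ sellers. It is \emph{tame} if it is $n$-tame for all $n$. We let $\theta_u$ be the supremum of the tame bounds.
\end{definition}

By the implicit function theorem, a stationary point with $\det J<0$ survives a small decrease of all qualities. Hence $\theta$ is tame if and only if $\theta\le\theta_u$. The next two lemmas locate $\theta_u$. We write $\partial_v$ for the derivative in direction $v$.

\begin{lemma}\label{lem:lower}
Consider a $4.5$-market, a price vector $p$, and a vector $v\ne0$. There is a seller $i$ such that $v_i\,\partial_vD_i(p)<0$ and such that, if $F_i(p)=0$, then $v_i(Jv)_i>0$.
\end{lemma}

At a stationary point of a $4.5$-market, all real eigenvalues of $J$ are therefore positive. Thus $\det J>0$, and $\theta_u\ge4.5$.

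\begin{lemma}\label{lem:upper}
Some $\theta<\theta^*$ is not $5$-tame. In particular, $\theta_u<\theta^*$.
\end{lemma}

\subsection{Reserve Buyers and Control of the Jacobian}
In this subsection, $\theta\le\theta^*$. Fix two distinct rationals smaller than $\theta$. Private buyers with these two qualities are called \emph{reserve buyers}, and $r_1(x),r_2(x)$ denote their marginal revenues per unit weight. A market is \emph{$\eta$-padded} if every seller has both reserve buyers, each with weight at least $\eta>0$. Changing the reserve weights of seller $i$ affects only $F_i$ and $J_{ii}$, and the next lemma shows that these two numbers can be adjusted independently.

\begin{lemma}\label{lem:reserve}
The vectors $(r_1(x),r_1'(x))$ and $(r_2(x),r_2'(x))$ are linearly independent for every $x>0$. Hence the matrix that they form has a bounded inverse on compact subsets of $(0,\infty)$.
\end{lemma}
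\begin{proof}
Let $q_1\ne q_2$ be the two purchase probabilities at price $x$, and let $A_s=1-x(1-q_s)$. Then $r_s=q_sA_s$ and $xr_s'=-q_s(1-A_s)(x+2A_s)$, which gives
\[
r_1r_2'-r_2r_1'=q_1q_2(q_2-q_1)(x+2A_1A_2).
\]
The last factor is positive if $A_1A_2\ge0$. Otherwise $x>1$, and $1-x<A_s\le\bar A(x)$ gives $-2A_1A_2<2(x-1)\bar A(x)\le x$ by \eqref{eq:key}.
\end{proof}

The next lemma provides a buyer through whom $j$ influences $i$, while $i$ has no first-order influence on $j$.

\begin{lemma}\label{lem:oneway}
Let $i\ne j$ and $p_i,p_j\in(1,\bar p]$. For either sign, there is a buyer of unit weight who sees only $i$ and $j$, has qualities at most $\theta$, contributes zero to $J_{ji}$, and contributes to $J_{ij}$ a number of that sign with absolute value at least $c(p_i-1)^2(p_j-1)$. Here $c>0$ is a constant.
\end{lemma}
\begin{proof}
Let $s=1\pm1/\bar p$, and prescribe the purchase probabilities $q_i=s(p_i-1)/(2p_i)$ and $q_j=(p_j-1)/(2p_j)$. Then
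\[
2q_0=\frac s{p_i}+\frac1{p_j}+1-s\ \ge\ \max\Big\{\frac s{p_i},\frac1{p_j}\Big\}.
\]
Hence $q_i/q_0\le p_i-1\le e^{\theta-p_i}$, so the quality $p_i+\ln(q_i/q_0)$ that realizes $q_i$ is at most $\theta$. The same holds for $j$. Finally, $y_j=0$ and $y_i=(s-1)(p_i-1)$, and the claim follows from \eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:control}
There is a constant $C$ with the following property. Consider an $\eta$-padded $\theta$-market, $\gamma\in(0,1]$, $p\in[1+\gamma,\bar p]^n$, $h\in\R^n$, and $X\in\R^{n\times n}$. Suppose that
\[
\mu_i:=C\gamma^{-3}\Big(|h_i|+\sum_j\big(|X_{ij}|+|X_{ji}|\big)\Big)<\eta\quad\text{for all }i.
\]
Then we can change $F(p)$ to $F(p)+h$ and $J(p)$ to $J(p)+X$ by adding one buyer who sees only $i$ and $j$ for each nonzero off-diagonal entry $X_{ij}$, and by changing reserve weights. The result is a $\theta$-market. The total weight added or removed among the buyers of seller $i$ is at most $\mu_i$.
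\end{lemma}
\begin{proof}
Realize each off-diagonal entry by the buyer of Lemma \ref{lem:oneway}, with weight $O(\gamma^{-3}|X_{ij}|)$. Her only other effects at $p$ are on $F_i,F_j,J_{ii},J_{jj}$, and they are at most a constant times her weight. Then use Lemma \ref{lem:reserve} to give every $F_i$ and $J_{ii}$ its required value. The reserve weights stay positive because $\mu_i<\eta$.
\end{proof}

\section{Uniqueness and an Approximation Scheme for $\theta\le\theta_u$}\label{sec:alg}
Tameness only prescribes the sign of a determinant. The following lemma turns it into a polynomial bound on the inverse Jacobian.

\begin{lemma}\label{lem:cond}
Let $\theta\le\theta^*$ be $n$-tame. An $\eta$-padded $\theta$-market with $n$ sellers and total weight $W$ has a unique stationary point. At that point, $\det J>0$, and every entry of $J^{-1}$ is $O(W^3/\eta^4)$ in absolute value.
\end{lemma}
\begin{proof}
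Let $p$ be stationary. The purchase probability of a reserve buyer is bounded below at prices up to $\bar p$, so $F_i(p)=0$ gives
\begin{equation}\label{eq:margin}
(p_i-1)D_i=p_i\sum_kw_kq_{ik}^2\ge c\eta
\end{equation}
for a constant $c\in(0,1)$. Since $D_i\le W$, Lemma \ref{lem:control} applies with $\gamma=c\eta/W$. Put $\tau=\eta\gamma^3/(3C)$, take $h=0$, and let $X$ be either $-\tau I$ or one of the matrices $\pm\tau e_je_i^\top$. Then $J+X$ is the Jacobian of a $\theta$-market at a stationary point. By (F3) and tameness, all its principal minors are nonnegative. The first choice of $X$ gives
\[
\det J=\sum_{S\subseteq[n]}\tau^{n-|S|}\det(J-\tau I)_S\ \ge\ \tau^n>0,
\]
and uniqueness follows from Lemma \ref{lem:index}. The other choices give
\[
0\le\det(J\pm\tau e_je_i^\top)=\big(1\pm\tau(J^{-1})_{ij}\big)\det J.
\]
Hence $|(J^{-1})_{ij}|\le1/\tau$.
\end{proof}

To remove the padding, we use a theorem of Sullivan \cite{Sul}: the link of every point of a real analytic set has even Euler characteristic. In particular, a real analytic set cannot be homeomorphic to $[0,1]$, since the link of an endpoint is a single point.

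\begin{theorem}\label{thm:unique}
If $\theta\le\theta_u$, then every $\theta$-market has exactly one equilibrium.
\end{theorem}
\begin{proof}
We use induction on $n$, and the case $n=1$ is Lemma \ref{lem:soc}. If some stationary point has $p_i=\bar p$, then by (F1) seller $i$ shares no buyer with the others, and the induction hypothesis applies. So assume that all stationary points lie in $(1,\bar p)^n$.

Freeze $p_n=x$. By induction, the other sellers have a unique stationary point $\pi(x)$. The map $\pi$ is bounded and has a closed graph, so it is continuous. The stationary points of the market are the points $(\pi(x),x)$ at which $g(x):=F_n(\pi(x),x)$ vanishes.

Let $g(x_0)=0$ and $p^0=(\pi(x_0),x_0)$. Give every seller $i$ the two reserve buyers with weight $\eta$. Cancel their marginal revenue at $p_i^0$ by a third private buyer, whose weight is proportional to $\eta$. This is possible by (F2). Let $\pi_\eta$ and $g_\eta$ be the corresponding functions of the padded market. By Lemma \ref{lem:cond}, $p^0$ is its only stationary point. By (F1), $g_\eta$ is therefore positive to the left of $x_0$ and negative to the right. For fixed $x$, every limit point of $\pi_\eta(x)$ as $\eta\to0$ is stationary in the original frozen market, so $g_\eta(x)\to g(x)$. Thus $g\ge0$ to the left of $x_0$, and $g\le0$ to the right.

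This holds for every zero $x_0$, so the zeros of $g$ form a compact interval. The set of stationary points is homeomorphic to that interval. It is also the zero set of the real analytic map $F$. By Sullivan's theorem, it is a single point.
\end{proof}

We now describe the algorithm. Given a $\theta$-market and $\eps\in(0,1)$, let $\eta=\eps/20$. For $t\in[0,1]$, let $M_t$ be the market obtained by multiplying all weights by $t$ and giving each seller the two reserve buyers with weight $\eta$. Write $F^t$ and $J^t$ for its marginal revenues and Jacobian. The parameters $K$ and $\zeta$ are specified in the proof.

\begin{algorithm}[h]
\caption{Path Following with Reserve Buyers}\label{alg}
{\bf Phase 1:} In $M_0$, the sellers are identical monopolists. Use bisection to find a vector $x$ within $\zeta/2$ of its equilibrium.

\noindent{\bf Phase 2:} Increase $t$ from $0$ to $1$ in $\lceil2K^2/\zeta\rceil$ equal steps. After each step, replace $x$ by $x+J^t(x)^{-1}F^t(x)$, computed to within $\zeta/4$. Output the final $x$.
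\end{algorithm}

\begin{theorem}\label{thm:alg}
If $\theta\le\theta_u$, then Algorithm \ref{alg} computes an $\eps$-equilibrium of a $\theta$-market in time polynomial in the input length and $1/\eps$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:cond} and the implicit function theorem, $M_t$ has a unique equilibrium $p(t)$, which is differentiable in $t$. The same lemma lets us choose $K\ge1$, polynomial in $n$, $m$, and $1/\eps$, such that $\|J^t(p(t))^{-1}\|\le K$ for all $t$. The partial derivatives of the purchase probabilities up to order three are bounded by absolute constants. So we may also assume that $K$ bounds the first two derivatives of $(t,p)\mapsto F^t(p)$ on $[0,1]\times[0,6]^n$. Best responses lie in $[1,5]$, so we may further assume that the regret $\max_zu_i(z,p_{-i})-u_i(p)$ is $K$-Lipschitz on $[0,6]^n$. Put $\zeta=\eps/(4K^2)$.

We show that $\|x-p(t)\|\le\zeta/2$ after every step. Since $\|p'(t)\|\le K^2$, the distance is at most $\zeta$ once $t$ has been increased. As $K^2\zeta\le1/4$, we then have $\|J^t(x)^{-1}\|\le2K$. By Taylor's theorem, the exact Newton step lands within $2K\cdot K\zeta^2/2\le\zeta/4$ of $p(t)$, and rounding adds at most $\zeta/4$. There are polynomially many steps, and each needs only inverse-polynomial accuracy.

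The reserve buyers contribute between $0$ and $10\eta=\eps/2$ to any seller's utility. Hence $p(1)$ is an $\eps/2$-equilibrium of the input market, and the output has regret at most $\eps/2+K\zeta/2\le\eps$.
\end{proof}

\section{Hardness beyond the Uniqueness Threshold}\label{sec:hard}
\subsection{From a Negative Determinant to an Amplifier}
A market with several equilibria is not yet a useful gadget. If we connect copies of it weakly, each copy can stay near one of its own equilibria and ignore the others. We therefore add buyers until the equilibria merge into a single degenerate one, which responds to weak signals with unbounded gain.

\begin{lemma}\label{lem:cusp}
Let $\theta_u<\theta\le\theta^*$. There is a padded $\theta$-market with a distinguished seller $N$, called the \emph{hub}, that has the following properties.
\begin{enumerate}
\item[(i)] For every hub price $x>0$, the other sellers have a unique stationary point $\pi(x)$, and $\pi$ is analytic.
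\item[(ii)] The function $g^*(x)=F_N(\pi(x),x)$ has a single zero $x_0$. Near it, $g^*(x)=-c_0(x-x_0)^d(1+o(1))$, where $c_0>0$ and $d\ge3$ is odd.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ be the least integer for which $\theta$ is not $N$-tame. By Lemma \ref{lem:soc}, $N\ge2$. Take a $\theta$-market with $N$ sellers and a stationary point at which $\det J<0$. Such a point survives the addition of reserve buyers of small weight, so we may assume that the market is padded. Freezing $p_N=x$ gives a padded market with $N-1$ sellers. Lemma \ref{lem:cond} and the analytic implicit function theorem then give (i), together with $\det J_{[N-1]}>0$. Adding private buyers to the hub does not change $\pi$.

Let $g(x)=F_N(\pi(x),x)$. The Schur complement formula gives $g'=-\det J/\det J_{[N-1]}$, so $g$ has a zero $\hat x$ with $g'(\hat x)>0$. By (F1), $g<0$ on $[\bar p,\infty)$, and $g>0$ on $(0,x_1]$ for some $x_1>1$. Let $f_1$ and $f_2$ be the marginal revenues of private buyers with monopoly prices $x_1$ and $\bar p$. On $\mathcal I=(x_1,\bar p]$, where $f_1<0$, define
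\[
\psi=-f_2/f_1,\qquad G_b=-g/f_1+b\psi.
\]
Giving the hub these two buyers with weights $a,b\ge0$ changes $g$ to $g+af_1+bf_2$. The zeros of that function are exactly the solutions of $G_b(x)=a$ in $\mathcal I$.

For $x\in\mathcal I$, the function $f_2+\psi(x)f_1$ is the marginal revenue of a one-seller $\theta$-market, and it vanishes at $x$. Its derivative at $x$ equals $-f_1(x)\psi'(x)$ and is negative by Lemma \ref{lem:soc}. Hence $\psi'<0$ on $\mathcal I$. Moreover, $G_0'(x)\to-\infty$ as $x\downarrow x_1$, because $g(x_1)>0$ and $f_1'(x_1)<0$. So there is a compact set $\mathcal I'\subset\mathcal I$ outside of which $G_b'<0$ for all $b\ge0$, and $G_b'<0$ on all of $\mathcal I$ when $b$ is large. It follows that
\[
B=\{b\ge0:\ G_b(x)>0\text{ and }G_b'(x)>0\text{ for some }x\in\mathcal I\}
\]
is bounded. It is open in $[0,\infty)$, and it contains $0$, as points just to the right of $\hat x$ show. Let $b^*=\sup B$. No $b\ge b^*$ belongs to $B$, and hence
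\begin{equation}\label{eq:mono}
\max\{G_b,0\}\text{ is nonincreasing on }\mathcal I\text{ for every }b\ge b^*.
\end{equation}
Letting $b\to b^*$ within $B$ and passing to a convergent sequence of witnesses in $\mathcal I'$, we obtain $x_0$ with $a:=G_{b^*}(x_0)\ge0$ and $G_{b^*}'(x_0)\ge0$.

We claim that $x_0$ is the only solution of $G_{b^*}=a$. Suppose that $x<x'$ are two solutions. By \eqref{eq:mono}, $G_{b^*}\le a$ between them. Since $G_{b^*}$ is analytic and nonconstant, $G_{b^*}(x'')<a$ for some $x''\in(x,x')$. Also $x'<\bar p$, because $G_{b^*}(\bar p)<0$, and so $\psi(x')>0$. For $b$ slightly larger than $b^*$, we get $G_b(x')>a\ge\max\{G_b(x''),0\}$. This contradicts \eqref{eq:mono}.

Thus $g^*=g+af_1+b^*f_2$ has the single zero $x_0$. It changes sign there from positive to negative, while its derivative $-f_1(x_0)G_{b^*}'(x_0)$ is nonnegative. By analyticity, the zero has odd order $d\ge3$, which proves (ii).
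\end{proof}

\subsection{PPAD-Completeness}
We reduce from \textsc{Pure-Circuit} \cite{DFHM}. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following constraints.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete, even if each node belongs to a bounded number of gates \cite[Theorem 2.1 and Remark 2]{DFHM}.

\begin{theorem}\label{thm:ppad}
Let $\theta_u<\theta\le\theta^*$. For some constant $\eps>0$, computing an $\eps$-equilibrium of a $\theta$-market is PPAD-complete. Hardness holds for unit weights and bounded degree.
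\end{theorem}
\begin{proof}
\emph{Construction.} For each node $v$, take three copies of the market of Lemma \ref{lem:cusp}, with hubs $v_1,v_2,v_3$. Let $p^0$ be the vector in which every copy has prices $(\pi(x_0),x_0)$. For a small $\rho>0$, write the price of hub $i$ as $p_i=x_0+\rho z_i$. Assign an affine form $\ell_i(z)$ to each hub as follows. For every node $v$, let $\ell_{v_2}=z_{v_1}$ and $\ell_{v_3}=z_{v_2}$. For the gates, let
\begin{align*}
&\ell_{w_1}=-z_{u_3}-z_{v_3}-1&&\text{for NOR with inputs $u,v$ and output $w$},\\
&\ell_{v_1}=z_{u_3}+\tfrac12,\quad\ell_{w_1}=z_{u_3}-\tfrac12&&\text{for PURIFY with input $u$ and outputs $v,w$}.
\end{align*}
Apply Lemma \ref{lem:control} at $p^0$ so that the change $h_i(p)$ in the marginal revenue of hub $i$ has first-order Taylor polynomial $c_0\rho^d\ell_i(z)$. The matrix $X$ has boundedly many nonzero entries in each row and column, each of size $c_0\rho^{d-1}$. So the lemma applies for small $\rho$, and it changes the weights at each hub by $O(\rho^{d-1})$ in total. The utilities of the other sellers are unchanged. The function $h_i$ depends on boundedly many hub prices, and it and its second derivatives are $O(\rho^{d-1})$ on bounded sets. Here and below, all estimates are independent of the circuit.

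\emph{Reduction to the hubs.} Let $p$ be an $\eps$-equilibrium, with $\eps$ small. The reserve buyers let every seller secure a constant revenue, while $u_i=O(p_ie^{-p_i})$. So all prices lie in a compact subset of $(0,\infty)$ that does not depend on $\rho$. Deviations by $\pm\sqrt\eps$ show that all marginal revenues are $O(\sqrt\eps)$. By compactness and Lemma \ref{lem:cusp}(i), the other prices in the copy with hub $i$ approach $\pi(p_i)$ uniformly as $\eps\to0$. Hence, for each $\rho$, there is a constant $\eps>0$ such that every $\eps$-equilibrium satisfies
\begin{equation}\label{eq:hub}
|g^*(p_i)+h_i(p)|\le\rho^{d+1}\quad\text{for every hub }i.
\end{equation}

\emph{The limiting equations.} Now let $o(1)$ refer to $\rho\to0$, and put $Z=\max_i|z_i|$. By \eqref{eq:hub}, $g^*(p_i)=O(\rho^{d-1})$. Since $x_0$ is the only zero of $g^*$, we have $\rho Z=o(1)$. Expanding \eqref{eq:hub} and dividing by $c_0\rho^d$ gives
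\[
z_i^d(1+o(1))=\ell_i(z)+O(\rho Z^2)+O(\rho)=\ell_i(z)+o(1)(Z+1).
\]
At a hub with $|z_i|=Z$, the bounds $|\ell_i(z)|\le2Z+1$ and $d\ge3$ force $Z\le2$ for small $\rho$. Therefore $z_i^d=\ell_i(z)+o(1)$ for all hubs. Let $s_v=\ell_{v_1}(z)$, so that $|s_v|\le5$. The real $d$th root is uniformly continuous, and so
\[
z_{v_3}=\operatorname{sgn}(s_v)\,|s_v|^{1/d^3}+o(1).
\]
Since $5^{1/27}<1.07$ and $0.4^{1/27}>0.96$, we can fix $\rho$ so that the following holds for all $v$. We always have $|z_{v_3}|\le1.1$. If $|s_v|\ge0.4$, then $z_{v_3}$ has the sign of $s_v$ and $|z_{v_3}|\ge0.9$.

\emph{Decoding.} Give node $v$ the value $1$ if $z_{v_3}\ge0.9$, the value $0$ if $z_{v_3}\le-0.9$, and the value $\bot$ otherwise. At a NOR gate, $s_w\ge0.8$ if both inputs are $0$, and $s_w\le-0.9+1.1-1=-0.8$ if some input is $1$. At a PURIFY gate, $s_v-s_w=1$, so one of these two numbers has absolute value at least $1/2$. If the input is $0$ or $1$, both have the sign of $z_{u_3}$ and absolute value at least $0.4$. Thus all gates are satisfied.

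\emph{Rational data.} With $\rho$ and $\eps$ fixed, all weights and qualities come from a finite set that is independent of the circuit. Replace them by nearby rationals, rounding the qualities down, so that every utility changes by at most $\eps/4$ uniformly in $p$. An $\eps/2$-equilibrium of the new market is then an $\eps$-equilibrium of the old one. Finally, multiply the weights by a common denominator, and replace each buyer by copies of unit weight. This multiplies all utilities by a constant at least one, and the degrees remain bounded.

\emph{Membership.} Add reserve buyers of weight $\eta=\eps/20$ to the input. Let $F$ be the resulting marginal revenue map, and let $K\ge1$ be a polynomial bound on its Lipschitz constant on $[1,5]^n$. Let $T(p)$ be the projection of $p+F(p)$ onto this cube. The map $T$ is Lipschitz and can be evaluated to any precision in polynomial time. For such maps, finding $p$ with $\|T(p)-p\|\le\delta$ is in PPAD \cite{Pap,EY}. By (F1), such a point satisfies $\|F(p)\|\le K\delta$. If $\delta$ is a small constant times $\eta/K$, then Lemma \ref{lem:reserve} makes $p$ exactly stationary by changing each reserve weight by less than $\eta$. By Lemma \ref{lem:soc}, $p$ is then an equilibrium of a market in which the added buyers contribute between $0$ and $20\eta=\eps$ to each utility. So $p$ is an $\eps$-equilibrium of the input.
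\end{proof}

\subsection{NP-Hardness beyond the Existence Threshold}
A \emph{kernel} of a digraph is a vertex set $S$ such that a vertex belongs to $S$ if and only if it has no out-neighbor in $S$. Deciding whether a kernel exists is NP-complete for digraphs of bounded degree \cite{Fra}.

\begin{theorem}\label{thm:np}
Statement (c) of Theorem \ref{thm:main} holds, with unit weights and bounded degree.
\end{theorem}
\begin{proof}
It suffices to consider $\theta$ close to $\theta^*$.

\emph{A seller with two optimal prices.} Let $q(x)$ and $f(x)=q(x)\bar A(x)$ be the purchase probability and the marginal revenue of a private buyer of quality $\theta$. For $a>0$, let $U(x)=xq(x)+axe^{-x}$. This function increases on $[0,1]$. For $x>1$, direct differentiation gives
\[
U'(x)=(x-1)e^{-x}\big(G(x)-a\big),\qquad G(x)=\frac{e^xf(x)}{x-1},\qquad G'(x)=\frac{e^xq(x)^2}{(x-1)^2}\big(2(x-1)\bar A(x)-x\big).
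\]
By \eqref{eq:sign}, $G'$ is positive on an interval $(s_1,s_2)$ containing $5/2$, and negative outside its closure. Moreover, $G(1+)=\infty$, $G(s_1)>0$, and $G(\bar p)=0$. For $a\in[G(s_1),G(s_2)]$, let $L\le s_1$ and $H\ge s_2$ solve $G=a$. We have $U(L)<U(H)$ at the lower end of this range of $a$, and $U(L)>U(H)$ at the upper end. Choose $a$ in between with $U(L)=U(H)=:U^*$. Then $L$ and $H$ are the only global maximizers of $U$, and $U''<0$ at both. As $\theta\downarrow\theta^*$, the interval $(s_1,s_2)$ shrinks to $5/2$, and $G$ converges locally uniformly to a strictly decreasing function. Hence $L,H\to5/2$.

\emph{Interactions.} For a buyer who sees only $i$ and $j$, let $\varphi_i,\varphi_j$ be the revenues that she generates, and write
\[
\Box\varphi=\varphi(H,H)-\varphi(H,L)-\varphi(L,H)+\varphi(L,L).
\]
As $\theta\downarrow\theta^*$, the vector $(\Box\varphi_i,\Box\varphi_j)/(H-L)^2$ tends to her contribution to $(-J_{ij},-J_{ji})$ at prices $(5/2,5/2)$. Lemma \ref{lem:oneway}, applied with the bound $\theta^*$, supplies four buyers whose limit vectors lie on the four open half-axes. So for $\theta$ close to $\theta^*$, some nonnegative combination of them has $(\Box\varphi_i,\Box\varphi_j)=(-2,0)$. We fix such a $\theta$, for which also $2<L<H<3$.

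Given a digraph of bounded degree, create a seller for each vertex, and add this combination for each arc $(i,j)$. A private buyer with monopoly price $2$ yields more revenue at $L$ than at $H$, and one with monopoly price $3$ does the opposite. By adding such buyers, we can arrange that the total revenue $V_i$ of seller $i$ from all the buyers in this step satisfies
\begin{equation}\label{eq:kernel}
V_i(H,p_{-i})-V_i(L,p_{-i})=1-2\,\#\{j:(i,j)\text{ is an arc and }p_j=H\}
\end{equation}
for all $p_{-i}\in\{L,H\}^{n-1}$. The right side has absolute value at least one.

Choose disjoint closed intervals around $L$ and $H$ on which $U''<0$. If all prices of $p$ lie in these intervals, let $\hat p\in\{L,H\}^n$ be its rounding. Make the intervals so short that $|V_i(p)-V_i(\hat p)|\le1/10$. Consider the utilities $U(p_i)+\rho V_i(p)$. For a small constant $\rho>0$, they have negative second derivative in $p_i$ on both intervals, and every price outside the intervals is worse than both $L$ and $H$ by at least $\rho$.

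The term $axe^{-x}$ is the limit as $R\to\infty$, uniformly and with two derivatives, of the revenue from a private buyer with quality $-R$ and weight $ae^R$. Hence there is a $\theta$-market with rational data from a fixed finite set whose utilities $u_i$ are within $\rho/20$ of those above, and are concave in $p_i$ when all prices lie in the intervals. For such prices,
\[
u_i(p)\le U^*+\rho V_i(\hat p)+0.15\rho,\qquad\text{and}\qquad u_i(p)\ge U^*+\rho V_i(\hat p)-0.15\rho\quad\text{if }p_i\in\{L,H\}.
\]

\emph{Correctness.} In a $\rho/2$-equilibrium, all prices lie in the intervals. A seller in the interval that is disfavored by \eqref{eq:kernel} could gain at least $0.7\rho$. So no seller is in that position, and $\{i:\hat p_i=H\}$ is a kernel. Conversely, given a kernel, restrict its members to the interval around $H$, and the other sellers to the interval around $L$. The restricted game is concave, so it has a pure equilibrium \cite{Rosen}. In that equilibrium, each seller earns at least as much as at $\hat p_i$, which is more than at any price outside its interval. So this is an equilibrium of the market.

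Weights are made equal to one as in Theorem \ref{thm:ppad}. A directed triangle has no kernel, and it gives the example with three sellers.
\end{proof}

We have now proved Theorem \ref{thm:main}. The bounds on $\theta_u$ follow from Lemmas \ref{lem:lower} and \ref{lem:upper}. Part (a) consists of Theorems \ref{thm:unique} and \ref{thm:alg}. Part (b) follows from Lemmas \ref{lem:soc} and \ref{lem:index} and Theorem \ref{thm:ppad}, and part (c) is Theorem \ref{thm:np}.

\section{Capacities and Heterogeneous Price Coefficients}\label{sec:ext}
In \cite{Ete}, seller $i$ has a capacity $c_i>0$ and utility $p_i\min\{D_i,c_i\}$. Our hardness results apply to that game as well, since the capacities may be slack. On the positive side, we have the following.

\begin{theorem}\label{thm:cap}
A $\theta$-market with arbitrary positive capacities has an equilibrium if $\theta\le\theta^*$, and it has exactly one if $\theta\le4.5$.
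\end{theorem}
\begin{proof}
By Lemma \ref{lem:soc}, the best response of seller $i$ is the larger of its unconstrained best response and the least price at which $D_i\le c_i$. So the equilibria are the zeros of $\Phi$, where $\Phi_i=\min\{-F_i,c_i-D_i\}$. For large $P$, this map points outward on $[1/2,P]^n$, and all its zeros lie inside that box. It thus has degree one, which proves existence.

Let $\theta\le4.5$ and $\Phi(p)=0$. Then $\Phi(p+v)=\Psi(v)+o(\|v\|)$, where $\Psi_i(v)$ is the minimum of $(Jv)_i$ and $-\partial_vD_i$, taken over those of the two terms of $\Phi_i$ that vanish at $p$. By Lemma \ref{lem:lower}, every $v\ne0$ has a coordinate with $v_i\Psi_i(v)>0$. So the linear homotopy from $\Psi$ to the identity vanishes only at $v=0$. Hence every zero of $\Phi$ is isolated and has index one, and there is only one zero.
\end{proof}

We return to the game without capacities. A \emph{$(\theta,\kappa)$-market} is defined like a $\theta$-market, except that $\theta_{ik}-p_i$ is replaced by $\theta_{ik}-\beta_{ik}p_i$, with arbitrary coefficients $\beta_{ik}\in[1,\kappa]$. Now $A_{ik}=1-\beta_{ik}p_i(1-q_{ik})$. We call $(\theta,\kappa)$ \emph{regular} if $F_i=0$ implies $J_{ii}>0$ in all such markets. As shown after the proof of Lemma \ref{lem:soc}, it suffices that $2(\kappa x-1)\bar A(x)\le x$ on $[1/\kappa,\bar p]$. For every $\theta<\theta^*$, this holds for some $\kappa>1$.

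\begin{theorem}\label{thm:kappa}
Fix a regular pair $(\theta,\kappa)$. If every $(\theta,\kappa)$-market has a unique equilibrium, then an $\eps$-equilibrium of such a market can be computed in time polynomial in the input length and $1/\eps$. Otherwise, computing one is PPAD-complete for some constant $\eps>0$.
\end{theorem}
\begin{proof}
Apart from the analyticity, bounded derivatives, and exponential decay of demand, the proofs of Theorems \ref{thm:unique}--\ref{thm:ppad} use only (F1)--(F3), Lemmas \ref{lem:soc}, \ref{lem:index}, \ref{lem:reserve}, and \ref{lem:oneway}, and the bound \eqref{eq:margin}. We check these with the lower price bound $1$ replaced by $1/\kappa$.

A coefficient $\beta$ divides a private buyer's monopoly price by $\beta$, and $A_{ik}\le\bar A(\beta_{ik}p_i)$. So (F1)--(F3) and Lemma \ref{lem:index} hold. Lemma \ref{lem:soc} is the hypothesis. It implies existence, and hence $\theta\le\theta^*$ by Theorem \ref{thm:np}. We give the reserve buyers coefficient one, so Lemma \ref{lem:reserve} is unchanged. For Lemma \ref{lem:oneway}, let $\beta_i=\min\{\kappa,\bar p/p_i\}$, define $\beta_j$ likewise, and apply the same construction to $\beta_ip_i,\beta_jp_j\in(1,\bar p]$. The contribution to $J_{ij}$ is multiplied by $\beta_j$, and the contribution to $J_{ji}$ is still zero. The bound \eqref{eq:margin} becomes $(\kappa p_i-1)D_i\ge p_i\sum_kw_kq_{ik}^2\ge c\eta$.

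Thus, if $\det J\ge0$ at all stationary points in the class, the proofs of Theorems \ref{thm:unique} and \ref{thm:alg} give uniqueness and the algorithm. Otherwise, Lemma \ref{lem:index} gives a market with several equilibria, and the proof of Theorem \ref{thm:ppad} gives PPAD-completeness.
\end{proof}

\section{Conclusions}\label{sec:concl}
We classified the generalized Bertrand game without capacities according to the largest quality evaluation. Approximate equilibria can be computed efficiently as long as every market has a unique equilibrium. The problem is PPAD-complete from there up to $\theta^*=5/2+\ln14$, and existence is NP-hard beyond that point. Hiding sellers from buyers preserves the bound on the qualities, so in the first regime every segmentation chosen by a platform has a well-defined outcome. The second regime shows that quasiconcave utilities are not enough for efficient computation.

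Several questions remain. We have not determined $\theta_u$ within $[4.5,\theta^*)$, and the constants $\eps$ in our hardness results are not explicit. Our running time is polynomial in $1/\eps$, and we do not know whether $\log(1/\eps)$ is possible. It is also open whether binding capacities lower the uniqueness threshold, and whether the same dichotomy holds in their presence.

\section*{Appendix I: Omitted Proofs}
For a seller $i$, let $\E_i$ denote the average over buyers with probabilities $w_kq_{ik}/D_i$. We drop the indices $i$ and $k$ when they are clear, and we then write $p$ for $p_i$.

\medskip\noindent{\bf Proof of Lemma \ref{lem:soc}:} The condition $F_i=0$ says that $\E[A]=0$. Since $p(1-q)=1-A$ and $1+y=p+2A$, equation \eqref{eq:J} gives
\[
pJ_{ii}/D_i=\E[(1-A)(p+2A)]=p-2\E[A^2].
\]
If $A=0$ for all buyers of seller $i$, we are done. Otherwise some $A$ is negative, while $\bar A(p)\ge0$. As $1-p<A\le\bar A(p)$, we get $\E[(A+p-1)(\bar A(p)-A)]>0$. That is, $\E[A^2]<(p-1)\bar A(p)$, and \eqref{eq:key} completes the proof.\hfill$\blacksquare$

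In a $(\theta,\kappa)$-market, the same calculation gives $pJ_{ii}/D_i=\E[(1-A)(\beta p+2A)]\ge p-2\E[A^2]$, with $1-\kappa p<A\le\bar A(p)$. This yields the sufficient condition for regularity stated in Section \ref{sec:ext}.

\medskip\noindent{\bf Proof of Lemma \ref{lem:lower}:} Let $\bar v_k=\sum_jq_{jk}v_j$ and $s_k=\sum_jq_{jk}\in(0,1)$. Then
\[
\sum_iD_i\,\E_i\big[v_i\bar v-\bar v^2/s\big]=\sum_kw_k(\bar v_k^2-\bar v_k^2)=0.
\]
The terms with $v_i=0$ are nonpositive, so some seller $i$ with $v_i\ne0$ has a nonnegative term. Fix this seller, and let $t_k=\bar v_k/v_i$. Then
\begin{equation}\label{eq:t}
\E[t-t^2/s]\ge0.
\end{equation}
We have $v_i\,\partial_vD_i=-D_iv_i^2\,\E[1-t]$. By \eqref{eq:t}, $\E[1-t]\ge\E[1-2t+t^2/s]\ge\E[1-s]>0$, which proves the first claim.

Now suppose that $F_i=0$. Then $\E[q]=1-1/p$ and $\E[y]=p-1$, and \eqref{eq:J} gives
\[
v_i(Jv)_i=D_iv_i^2\,\E[1-q+y(1-t)]=D_iv_i^2\big(p-1+1/p-\E[yt]\big).
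\]
Put $\lambda=e^{p-4.5}$, $\bar q=1/(1+\lambda)$, and $\delta=1-\bar q=\lambda\bar q$. The bound on the qualities gives $s\le1-\lambda q$ and $q\le\bar q$. Using \eqref{eq:t} and maximizing over $t$, we obtain
\[
\E[yt]\le\E\big[(y+p)t-pt^2/s\big]\le\frac{\E[(1+2pq)^2s]}{4p}\le\frac1{4p}+\E\big[q(1+pq)(1-\lambda q)\big].
\]
Since $1<p\le\bar p<3.6$, we have $\lambda<0.41$, $\delta<0.29$, and $p\delta\le1$. The derivative of $(1+pq)(1-\lambda q)$ in $q$ is at least $p(1-2\delta)-\lambda>0$ on $[0,\bar q]$. So this product is at most
\[
\bar q(1+p\bar q)=1+p-2p\delta-\delta(1-p\delta)\le1+p-2p\delta.
\]
Combining these bounds gives
\[
p-1+\frac1p-\E[yt]\ \ge\ \frac{p-1}p\Big(2p\delta+\frac3{4(p-1)}-1\Big).
\]
As a function of $p$, the term $2p\delta=2p/(1+e^{4.5-p})$ is convex on $[1,4.5]$, being a product of positive increasing convex functions. At $p=2.2$, it has value $0.4009\ldots$ and slope $0.5466\ldots$, so $2p\delta\ge0.54(p-1)-0.26$ on that interval. By the AM--GM inequality, the expression in parentheses is at least $2\sqrt{0.405}-1.26>0$.\hfill$\blacksquare$

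\medskip\noindent{\bf Proof of Lemma \ref{lem:upper}:} Take five sellers, all with price $5/2$. We describe each buyer by her purchase probabilities at these prices. Her qualities are below $\theta^*$ exactly when $q_i<14q_0$ for all $i$. Let $v=(1,T,T^2,T^3,-T)$, with $T$ large. By \eqref{eq:J}, a buyer of unit weight contributes
\begin{equation}\label{eq:score}
5q_i^2\big(\tfrac{14}{15}-q_i\big)v_i^2+\sum_{j\ne i}q_iq_j\big(\tfrac32-5q_i\big)v_iv_j
\end{equation}
to the \emph{score} $S_i:=v_i(Jv)_i-v_i^2F_i/3$ of seller $i$.

For each ordered pair $(i,j)$ in the table below, add a buyer with $q_i=\frac{14}{15}(1-2\xi)$, $q_j=\xi$, and weight $45\omega/(7\xi|v_iv_j|)$. Her qualities are below $\theta^*$ for small $\xi>0$.
\[
\begin{array}{c|ccccc}
(i,j)&(1,2)&(2,3)&(3,4)&(5,4)&(1,5)\\\hline
\omega&10&5&3&4&9\\
\sigma=\operatorname{sgn}(v_iv_j)&+&+&+&-&-
\end{array}
\]
In each pair, $|v_i/v_j|\le1/T$. As $\xi\to0$, her contribution to $S_i$ tends to $-19\sigma\omega+O(1/T)$, and her contribution to $S_j$ tends to $9\sigma\omega$. Up to $O(1/T)$, the five scores therefore tend to
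\[
-190+171,\qquad90-95,\qquad45-57,\qquad27-36,\qquad76-81.
\]
Fix $T$, and then $\xi$, so that all five scores are negative.

It remains to make the prices stationary. A private buyer with purchase probability $q$ contributes $q(5q-3)/2$ to $F_i$. This is negative for $q$ near $0$ and positive for $q$ just below $14/15$. By \eqref{eq:score}, the ratio of her contribution to $S_i$ and her contribution to $F_i$ tends to zero in both limits. So we can cancel every $F_i$ by a private buyer of quality below $\theta^*$, while keeping all scores negative.

We now have a stationary point with $v_i(Jv)_i<0$ for all $i$. Hence $(J+\Lambda)v=0$ for a diagonal matrix $\Lambda$ with positive diagonal, and
\[
0=\det(J+\Lambda)=\sum_{S\subseteq[5]}\det J_S\prod_{i\notin S}\Lambda_{ii}.
\]
The term with $S=\emptyset$ is positive, so $\det J_S<0$ for some $S$. By (F3), the largest quality in this market, which is below $\theta^*$, is not $5$-tame.\hfill$\blacksquare$

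\begin{thebibliography}{99}
\bibitem{BGKM} S. Banerjee, S. Gollapudi, K. Kollias, and K. Munagala, ``Segmenting two-sided markets,'' in \emph{Proc. WWW}, 2017.
\bibitem{ZS} Z. Zheng and R. Srikant, ``Optimal search segmentation mechanisms for online platform markets,'' arXiv:1908.07489, 2019.
\bibitem{Ete} S. R. Etesami, ``Online assortment and market segmentation under Bertrand competition with set-dependent revenues,'' arXiv:2003.07695, 2020; journal version, doi:10.1137/21M1400134, 2022.
\bibitem{BLP} S. Berry, J. Levinsohn, and A. Pakes, ``Automobile prices in market equilibrium,'' \emph{Econometrica}, vol. 63, 1995.
\bibitem{MR} P. Milgrom and J. Roberts, ``Rationalizability, learning, and equilibrium in games with strategic complementarities,'' \emph{Econometrica}, vol. 58, 1990.
\bibitem{CN} A. Caplin and B. Nalebuff, ``Aggregation and imperfect competition: On the existence of equilibrium,'' \emph{Econometrica}, vol. 59, 1991.
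\bibitem{NS} V. Nocke and N. Schutz, ``Multiproduct-firm oligopoly: An aggregative games approach,'' \emph{Econometrica}, vol. 86, 2018.
\bibitem{AAF} M. Aksoy-Pierson, G. Allon, and A. Federgruen, ``Price competition under mixed multinomial logit demand functions,'' \emph{Management Science}, vol. 59, pp. 1817--1835, 2013.
\bibitem{MS} W. R. Morrow and S. J. Skerlos, ``Fixed-point approaches to computing Bertrand-Nash equilibrium prices under mixed-logit demand,'' \emph{Operations Research}, vol. 59, 2011.
\bibitem{PVZ} C. H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis, and M. Zampetakis, ``The computational complexity of multi-player concave games and Kakutani fixed points,'' in \emph{Proc. ACM EC}, 2023.
\bibitem{HS} M. Hajiaghayi and S. Shin, ``Settling the time and structural complexity of Bertrand networks,'' arXiv:2611.22216, 2026.
\bibitem{BLN} M. Babaioff, B. Lucier, and N. Nisan, ``Bertrand networks,'' in \emph{Proc. ACM EC}, 2013.
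\bibitem{HM} M. Hajiaghayi and M. Mahdavi, ``Sharp complexity thresholds for network Cournot competition,'' arXiv:2611.24931, 2026.
\bibitem{Weitz} D. Weitz, ``Counting independent sets up to the tree threshold,'' in \emph{Proc. STOC}, 2006.
\bibitem{Sly} A. Sly, ``Computational transition at the uniqueness threshold,'' in \emph{Proc. FOCS}, 2010.
\bibitem{KM} C. D. Kolstad and L. Mathiesen, ``Necessary and sufficient conditions for uniqueness of a Cournot equilibrium,'' \emph{Review of Economic Studies}, vol. 54, 1987.
\bibitem{FP} M. Fiedler and V. Pt\'ak, ``Some generalizations of positive definiteness and monotonicity,'' \emph{Numerische Mathematik}, vol. 9, 1966.
\bibitem{GS} M. S. Gowda and R. Sznajder, ``Weak univalence and connectedness of inverse images of continuous functions,'' \emph{Mathematics of Operations Research}, vol. 24, 1999.
\bibitem{Sul} D. Sullivan, ``Combinatorial invariants of analytic spaces,'' in \emph{Proc. Liverpool Singularities Symposium I}, Lecture Notes in Mathematics, vol. 192, Springer, 1971.
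\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, ``Pure-Circuit: Strong inapproximability for PPAD,'' arXiv:2209.15149; in \emph{Proc. FOCS}, 2022.
\bibitem{Pap} C. H. Papadimitriou, ``On the complexity of the parity argument and other inefficient proofs of existence,'' \emph{Journal of Computer and System Sciences}, vol. 48, 1994.
\bibitem{EY} K. Etessami and M. Yannakakis, ``On the complexity of Nash equilibria and other fixed points,'' \emph{SIAM Journal on Computing}, vol. 39, pp. 2531--2597, 2010.
\bibitem{Fra} A. S. Fraenkel, ``Planar kernel and Grundy with $d\le3$, $d_{\rm out}\le2$, $d_{\rm in}\le2$ are NP-complete,'' \emph{Discrete Applied Mathematics}, vol. 3, 1981.
\bibitem{Rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\end{thebibliography}
\end{document}
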